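# Inferring the Welfare from Budget-Constrained Targeting with Fewer Outcomes than Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

A planner who can treat only part of a population wants to know what targeting would achieve before paying for an experiment large enough to estimate the targeting rule. Suppose that outcomes are bounded, treatment is randomized, the conditional treatment effect is linear in $p$ known square-integrable features, and the covariate distribution is known but otherwise arbitrary. We find the minimax error for the curve of optimal welfare against the budget, in the worst case over covariate distributions, up to universal constants and at every sample size. For small fixed $\varepsilon$ and large $p$, accuracy $\varepsilon$ takes $p^{1-\Theta(\varepsilon)}$ outcomes, although improving on a lottery can take order $p$. With $p^a$ outcomes, $0<a<1$, the error converges to an explicit step function of $a$, away from $a=1/2,2/3,3/4,\dots$. At fixed accuracy, order $p$ covariate records can replace the known distribution, and fewer than $p$ cannot.

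We then drop linearity. Consider a rule that ranks households by a stable linear smoother of effective dimension $p$, with bounded total absolute weight and few near-ties. A pilot of about $p^{1-\varepsilon}$ outcomes forecasts, to within $O(\varepsilon)$ for large $p$, the welfare that the rule will deliver once fitted on the full trial. This rate is optimal over such rules.

## 1 Introduction

A program that cannot afford to treat everyone must decide what to target on. Detailed covariates may raise the return on the budget. But they are costly to collect, and the experiment needed to learn how to use them grows with their number. The planner would therefore like to know their value in advance. In this paper we ask how many experimental outcomes are needed to infer the welfare attainable at each budget, and the smallest budget that attains a given welfare.

Bhattacharya and Dupas (2012), henceforth BD, posed these two inference problems for the conditional empirical success (CES) rule of Manski (2004). Under a budget, this rule treats the households with the highest estimated effects. BD obtained root-$n$ inference for fixed covariates and proposed choosing covariates by cross-validation. Their inference, like that of Luedtke and van der Laan (2016) and Chen, Chen and Gao (2025), starts from an accurate estimate of the rule. Cross-validation evaluates only rules that can be fitted on the outcomes already in hand. Neither approach says what a covariate set is worth when the experiment is too small to exploit it. Learning a good allocation can take a number of outcomes proportional to the number of features; see Casacuberta and Hardt (2026) for the case of discrete cells.

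We show that a polynomially smaller experiment is enough to learn the value.

1. For bounded outcomes, effects linear in $p$ features and a known covariate distribution, we find the worst-case minimax rate for the whole welfare curve, for all $n$ and $p$ (Theorem 1). Up to constants, no covariate distribution is harder than $p$ cells of equal size. Between the critical sample sizes $p^{1/2},p^{2/3},\dots$, we find the exact limiting error (Theorem 2).
2. If the covariate distribution is unknown, order $p$ covariate records are sufficient at fixed accuracy, and necessary (Theorem 3).
3. With no model for the treatment effect, a small pilot forecasts the welfare of a CES rule that has not yet been fitted (Theorem 4). The rule must be based on a stable linear smoother and have few near-ties. The saving in outcomes is logarithmic in general, and polynomial under a bound on the weights or on the tails of the scores. Both the least squares and the kernel estimators of BD are linear smoothers.

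The closest work concerns estimation with fewer observations than parameters. Kong and Valiant (2018) estimate explained variance, and classification accuracy under Gaussian covariates. Kong, Valiant and Brunskill (2020) estimate the optimal policy value in a linear model with Gaussian covariates from order $\sqrt p$ observations. Lee et al. (2023) combine moment estimates with polynomial approximation to extend this to features satisfying sub-Gaussian conditions. Such conditions exclude indicators for many villages, fine interactions and local bases. Theorem 1 needs only square-integrable features, and it shows how the answer changes. These policy-value results also assume a correct linear model and concern the ideal rule. To our knowledge, Theorem 4 has no counterpart in the treatment choice literature.

Several of our tools are known. Approximating a nonsmooth functional by one that has an unbiased estimator, with lower bounds from moment matching, follows Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). For equal cells, our rates are close relatives of those of Tian, Kong and Valiant (2017) and Vinayak et al. (2019). Inverse-probability weighting of monomials, with the exponent $1-1/k$, appears in Aaronson and Ambainis (2015). Our main technical step is a pair of variance inequalities, Lemmas 1 and 2. They show that averaging over the population saves a factor of $p$ at every polynomial degree, although the errors at different covariate values are dependent.

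Section 2 states the problem, and Section 3 describes the fitted rule and the pilot. Section 4 defines the estimators, Section 5 gives the theorems, and Section 6 applies them to covariate choice. Section 7 concludes. Proofs are in the appendix.

Throughout, $\|\cdot\|$ is the supremum over budgets $c\in[0,1]$ and $|\cdot|$ is the Euclidean norm. The letter $C$ denotes universal constants, and $C_\kappa$ denotes constants that depend only on $\kappa$.

## 2 Set-up

**The assignment problem.** A household has covariates $X$ with distribution $F$ and potential outcomes $Y_0,Y_1\in[0,1]$. In the experiment, treatment $D$ is assigned by an independent fair coin and $Y=Y_D$ is observed. Put
$$\beta(x):=E(Y_1-Y_0\mid X=x),\qquad \Gamma:=(2D-1)(2Y-1).$$
Then $|\Gamma|\le1$ and $E(\Gamma\mid X)=\beta(X)$. Our upper bounds use the randomization only through these two facts. After rescaling, they extend to known treatment probabilities bounded away from zero and one.

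A rule is a treatment probability $\pi(x)\in[0,1]$. Measured relative to treating nobody, the best welfare at budget $c$ is
$$\rho(c):=\max\Big\{\int\beta\pi\,dF:\ \int\pi\,dF=c\Big\}.$$
Let $H(\gamma):=\int(\beta-\gamma)_+\,dF$. We have $\int(\beta-\gamma)\pi\,dF\le H(\gamma)$, with equality for rules that threshold $\beta$ at $\gamma$. Hence
$$\rho(c)=\min_{|\gamma|\le1}\{c\gamma+H(\gamma)\},\qquad H(\gamma)=\max_{0\le c\le1}\{\rho(c)-c\gamma\}.\tag{1}$$

**Minimizing expenditure.** The dual value is $\delta(b):=\inf\{c:\rho(c)\ge b\}$, the smallest budget that yields a gain of $b$.

**The covariate distribution.** Except in Theorem 3, the planner knows $F$, for instance from a census. As BD note, this knowledge is needed in any case to meet the budget exactly. Sunada and Izumi (2025) make the same assumption.

Theorems 1–3 concern the following model.

**Assumption L.** $\beta(x)=\phi(x)'\theta$, where $\phi$ is a known vector of at most $p$ functions in $L^2(F)$.

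We call $(F,\phi)$ the design. Nothing is assumed about sparsity, conditioning or higher moments. In the *cell design*, $F$ is uniform on $\{1,\dots,p\}$ and $\phi$ lists the cell indicators. For $n$ independent observations of $(X,D,Y)$, define
$$\mathcal R(n,p):=\sup_{(F,\phi)}\ \inf_{\hat\rho}\ \sup_P\ E_P\|\hat\rho-\rho\|,$$
where $P$ ranges over the outcome distributions that satisfy L. Set
$$L:=\log(ep),\qquad \Lambda:=\log\big(e\max\{1,pL/n\}\big),$$
$$r=r(n,p):=\begin{cases}\Lambda/L,& n\le pL,\\[2pt] \sqrt{p/(nL)},& n\ge pL.\end{cases}$$
Note that $r(p^a,p)\to1-a$ as $p\to\infty$, for $0<a\le1$.

## 3 Sample-based rule

Now drop Assumption L and consider a planned trial of $N$ households. Their covariates and assignments are known, but their outcomes have not been collected. When the trial is complete, the effect will be estimated by a linear smoother
$$m(x):=\sum_{i=1}^Nw_i(x)\,y_i .$$
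Here $y_i\in[-1,1]$ is $Y_i$ or $\Gamma_i$. The weights $w(x)\in\mathbb R^N$ may depend on all the covariates and assignments, but not on outcomes.

The CES rule $\pi_c$ treats the share $c$ of the population with the highest $m$, breaking ties by lottery. Its welfare is
$$W(c):=\int\beta\pi_c\,dF .$$
The expectation of $W(c)$ over trials corresponds to the feasible welfare studied by BD. We forecast $W$ itself, and we treat $w$ and $y$ as fixed.

**The pilot.** Each $y_i$ is revealed independently with probability $q:=n/N$, and $S_i$ indicates that it is revealed. The planner also has an independent experimental sample $(X_j^*,\Gamma_j^*)$, $j\le n$, from the population. The expected number of outcomes is $2n$.

**Assumption S.** There are known numbers $\kappa,p\ge1$ and a known set $\mathcal X_0$, with $\eta:=1-F(\mathcal X_0)$, such that

(i) $\int_{\mathcal X_0}(w(x)'a)^2\,dF\le\kappa|a|^2/N$ for all $a\in\mathbb R^N$;

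(ii) $N|w(x)|^2\le p$ on $\mathcal X_0$.

Part (i) is stability: the smoother does not greatly magnify mean squares. Part (ii) defines its effective dimension. Both can be checked before any outcome is collected.

For least squares or ridge regression on regressors $z(x,d)$, let $Z$ be the design matrix and let $\dot z(x):=z(x,1)-z(x,0)$. Part (i) holds if $\int\dot z\dot z'dF\preceq\kappa Z'Z/N$. In that case $\int N|w|^2dF\le\kappa\dim z$. So for any $\eta_0\in(0,1)$, part (ii) holds with $p=\kappa\dim z/\eta_0$ and $\eta\le\eta_0$.

For kernel and nearest-neighbour estimators, part (i) follows from Cauchy–Schwarz if $\sum_i|w_i(x)|\le\sqrt\kappa$ and $\int|w_i|\,dF\le\sqrt\kappa/N$.

We distinguish three cases, each with its own resolution $\varepsilon$.

| Case | Additional condition | $\varepsilon$ |
|---|---|---|
| (a) | none | $\sqrt{p/(nL)}$ |
| (b) | $\sum_i\lvert w_i(x)\rvert\le\kappa$ on $\mathcal X_0$ | $r$ |
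| (c) | $p\le\kappa N$ and $\int_{\mathcal X_0}e^{m^2/\kappa}dF\le\kappa$ | $\sqrt r$ |

Near-ties are measured by
$$\omega(h):=\sup_\gamma F\{x:|m(x)-\gamma|\le h\}.$$
This is $O(h)$ when the score has a bounded density.

## 4 Estimation

With $n\ll p$, the effect at a given $x$ cannot in general be estimated. We instead construct very noisy but unbiased estimates of smooth functions of that effect, and average them over the population.

Fix a smooth even function $\lambda:\mathbb R\to[0,1]$ that equals one on $[-\frac12,\frac12]$ and zero outside $[-1,1]$. Let $\check\lambda$ be its inverse Fourier transform, which decays rapidly and integrates to one. We read $\lambda(t/0)$ as zero.

**Parametric case.** Make $\phi$ orthonormal in $L^2(F)$, dropping redundant features. Define
$$K(x,\tilde x):=\phi(x)'\phi(\tilde x),\qquad \ell(x):=K(x,x),\qquad \bar\ell(x):=\max\{\ell(x),p\}.$$
Then $\int\ell\,dF\le p$.

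We describe the estimator for a sample whose size $\tilde n$ is Poisson with mean $n$. With a fixed sample of size $n$, draw $\tilde n$ with mean $n/2$, use $n/2$ in the formulas, and report zero if $\tilde n>n$. For complex $z$, let
$$G_x(z):=\prod_{i\le\tilde n}\Big(1+\frac zn K(x,X_i)\Gamma_i\Big).$$
This is the familiar Poisson device for estimating an exponential: its mean is $e^{z\beta(x)}$. Define a linear map $U_x$ on combinations of exponentials and polynomials in $u$ by
$$U_x[e^{zu}]:=G_x(z),\qquad U_x[u^j]:=G_x^{(j)}(0).$$

Let $\mathcal T:=\{\pi/2,3\pi/2,5\pi/2,\dots\}$. The Fourier series of $|v|$ gives
$$v_+=\tfrac12(v+1)+g(v)\quad\text{for }|v|\le2,\qquad g(v):=-\sum_{t\in\mathcal T}t^{-2}\cos tv.\tag{2}$$
We cut this series off at a frequency $T(x)$ that depends on $\ell(x)$.

- If $n\ge pL$, take $T(x):=\sqrt{nL/(4\bar\ell(x))}$ and $\psi_{x,t}(u):=e^{\mathrm itu}$.
- If $n<pL$, put $\Lambda(x):=\log(eL\bar\ell(x)/n)$ and $k(x):=\lfloor L/(6\Lambda(x))\rfloor$. Take $T(x):=k(x)/e^2$ and $\psi_{x,t}(u):=\sum_{j\le k(x)}(\mathrm itu)^j/j!$.

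With $\bar\Gamma:=n^{-1}\sum_{i\le\tilde n}\Gamma_i$, set
$$\hat\varphi(t):=\int\lambda\big(t/T(x)\big)\,U_x[\psi_{x,t}]\,dF(x),$$
$$\hat H(\gamma):=\tfrac12(\bar\Gamma-\gamma+1)-\sum_{t\in\mathcal T}t^{-2}\operatorname{Re}\{e^{-\mathrm it\gamma}\hat\varphi(t)\}.\tag{3}$$
The estimator is $\hat\rho(c):=\min_{|\gamma|\le1}\{c\gamma+\hat H(\gamma)\}$.

**Nonparametric case.** In the setting of Section 3, fix $x$ and let $\tau_i$ be the shift $\tau_i\psi(u):=\psi(u+w_i(x)y_i)$. Define
$$V_x\psi:=\Big(\prod_{i:S_i=1}\big[I+q^{-1}(\tau_i-I)\big]\psi\Big)(0).$$
This uses only revealed outcomes, and Lemma 2 shows that its mean is $\psi(m(x))$. Define also
$$\hat I_1(\psi):=\int_{\mathcal X_0}V_x\psi\,dF,\qquad \hat I_\beta(\psi):=\frac1n\sum_{j\le n}\Gamma_j^*\,1\{X_j^*\in\mathcal X_0\}\,V_{X_j^*}\psi .$$

Let $\Psi(v):=\int_{-\infty}^v\check\lambda$, a smoothed indicator.

- In case (a), take $T:=\sqrt{nL/(8p)}$ and $\psi_\gamma(u):=\Psi(T(u-\gamma))$.
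- In cases (b) and (c), take $k:=\lfloor1/(12r)\rfloor$ and $T:=k/(e^2M)$, with $M:=2\kappa$ in (b) and $M:=2\kappa\sqrt k$ in (c). Let $\psi_\gamma$ be the Taylor polynomial of degree $k-1$ of $\Psi(T(u-\gamma))$ at $u=0$.

If $k=0$ or $T<1$, report zero. Otherwise let $\hat\gamma_c$ minimize $|\hat I_1(\psi_\gamma)-c|$ over the multiples of $1/T$ in $[-T,T]$. The forecast is $\hat W(c):=\hat I_\beta(\psi_{\hat\gamma_c})$.

## 5 Finite and large sample theory

### 5.1 Parametric case

**Theorem 1.** *Under Assumption L with $F$ known, for all $n,p\ge1$,*
$$r(n,p)/C\ \le\ \mathcal R(n,p)\ \le\ C\,r(n,p).$$
*The estimator $\hat\rho$ satisfies the upper bound for every design. The lower bound holds in the cell design, even for the single budget $c=1/2$.*

**Proof.** Appendix. ∎

For small fixed $\varepsilon$ and large $p$, accuracy $\varepsilon$ therefore takes $p^{1-\Theta(\varepsilon)}$ outcomes.

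At that sample size there may be no useful rule. In the cell design, let the effects be independent random signs. Unobserved cells have conditional mean effect zero, so every rule has expected gain at most $n/p$. Yet $\rho(1/2)$ tends to $1/2$.

The next result identifies the error exactly. Let
$$\mathcal E_k:=\max_{|\gamma|\le1}\ \min_{\deg Q\le k}\ \max_{|u|\le1}\big|(u-\gamma)_+-Q(u)\big|,$$
where $Q$ ranges over polynomials. Then $\mathcal E_1=1/4$, and $\mathcal E_k$ is of exact order $1/k$ by the theorems of Jackson and Bernstein.

**Theorem 2.** *In the setting of Theorem 1, fix $k\ge1$. If $p\to\infty$, $n/p^{1-1/k}\to\infty$ and $n/p^{1-1/(k+1)}\to0$, then $\mathcal R(n,p)\to\mathcal E_k$.*

**Proof.** Appendix. ∎

In this range, every design reveals $k$ moments of the distribution of $\beta(X)$, and the cell design reveals nothing more.

**Unknown covariate distribution.** Suppose now that covariates are recorded for $N$ independent households. Each of them enters the experiment independently with probability $n/N$.

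**Theorem 3.** *Let Assumption L hold, with $F$ unknown.*

*(i) If $1\le n\le p\le N$, some estimator satisfies $E\|\hat\rho-\rho\|\le C\{r(n,p)+\sqrt{p/N}\}$ for every $F$ and every outcome distribution.*

*(ii) If $N<p$ and $\phi(x)=x\in\mathbb R^p$, every estimator of $\rho(1/2)$ has worst-case mean absolute error at least $1/4$. This holds even if all $N$ outcomes are observed.*

**Proof.** Appendix. ∎

Part (ii) parallels an impossibility result of Kong and Valiant (2018) for explained variance. Together the two parts show that the cost proportional to $p$ is unavoidable, but that it can be paid in covariate records rather than outcomes.

**Inference for the dual.** Let $\bar\varepsilon$ be either upper bound above, let $h:=\bar\varepsilon/\alpha$, and define $\hat\delta$ from $\hat\rho$ as $\delta$ is defined from $\rho$. By Markov's inequality, $\|\hat\rho-\rho\|\le h$ with probability at least $1-\alpha$. On that event, for all $b$,
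$$\delta(b-2h)\le\hat\delta(b-h)\le\delta(b)\le\hat\delta(b+h)\le\delta(b+2h).$$
So $[\hat\delta(b-h),\hat\delta(b+h)]$ is a simultaneous finite-sample confidence interval for the required budget. Its length is at most $4h/\gamma_0$ if $b+2h$ is attainable and $\rho$ has slope at least $\gamma_0>0$ up to $\delta(b+2h)$.

### 5.2 Nonparametric case

**Theorem 4.** *Let Assumption S hold, with $1\le n\le\min\{N,pL\}$. In each of cases (a), (b) and (c), whatever the effect function $\beta$,*
$$E\|\hat W-W\|\le C_\kappa\{\varepsilon+\omega(\varepsilon)+\eta\}.\tag{4}$$
*The rate in case (b) is optimal. For all large $p$ and all $n\le pL$, there are $F$, $N$ and weights satisfying S and (b), with $\kappa=2$ and $\eta=0$, for which every forecast has $E\|\hat W-W\|\ge r/C$ at some $(y,\beta)$ with $\omega(r)\le2r$.*

**Proof.** Appendix. ∎

The bound does not grow with $N$, and the smoother may be badly misspecified.

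Suppose that $\omega(h)=O(h)$ and $\eta=0$. In case (b) one can always take $p=\kappa^2N$. A pilot with $n=N^{1-\epsilon}$ then forecasts the result of the full trial to within $O(\epsilon)$ as $N\to\infty$. In case (c), which suits least squares, $n=p^{1-\epsilon}$ gives error $O(\sqrt\epsilon)$. Such a pilot can have far too few outcomes to run the regression whose welfare it forecasts.

## 6 Choosing covariates

BD identify two costs of a larger covariate set: the effect is estimated less precisely, and measurement uses money that could have paid for treatment. Theorem 4 lets the planner weigh both before running the trial.

Consider $J$ candidate smoothers, which may differ in covariates or tuning. Let $W_j$ be the welfare curve of candidate $j$ after the full trial, and let $c_j$ be the budget left after its measurement costs. The curve $W_j$ already reflects the estimation error at trial size $N$.

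**Corollary.** *Suppose that every candidate satisfies the conditions of Theorem 4, with the right side of (4) at most $\bar\varepsilon$. Run an odd number $B\ge8\log(J/\alpha)$ of independent pilots, shared by all candidates. Let $\tilde W_j$ be the pointwise median of the forecasts. With probability at least $1-\alpha$,*
$$\max_j\|\tilde W_j-W_j\|\le4\bar\varepsilon,$$
*and the candidate that maximizes $\tilde W_j(c_j)$ has welfare within $8\bar\varepsilon$ of $\max_jW_j(c_j)$.*

**Proof.** Each forecast has error above $4\bar\varepsilon$ with probability at most $1/4$. By Hoeffding's inequality, half or more of a candidate's forecasts do so with probability at most $e^{-B/8}$. Take a union bound over $j$. ∎

Inverting these bands as in Section 5.1 gives simultaneous intervals for the budget that each candidate needs to reach a welfare target.

## 7 Conclusion

When the covariate distribution is available, the value of targeting can be inferred well before the targeting rule can be. For linear effects and bounded outcomes, we have found the worst-case rate at every sample size. For stable linear smoothers with few near-ties, the same approach forecasts the welfare of a future trial with no model for the effects.

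The results have limits. At $n=p$ the worst-case error falls only like $\log\log p/\log p$, and our tuning constants were chosen for the proofs and have not been calibrated on data. Favourable designs, such as Gaussian ones, allow smaller samples than the worst case. We have not shown that cases (a) and (c) of Theorem 4 are sharp. That theorem also does not cover learners whose weights depend on outcomes.

## 8 Appendix

### 8.1 Preliminaries

**The rate.** We have $r(n/2,p)\le Cr(n,p)$ and $n^{-1/2}\le Cr(n,p)$. The second claim is clear for $n\ge pL$. For the other cases, note that $r\ge1/2$ when $n\le\sqrt p$, and that $r\ge1/L\ge p^{-1/4}/C$ when $n\le pL$.

**Smoothing.** Let $g_T(v):=-\sum_{t\in\mathcal T}\lambda(t/T)t^{-2}\cos tv$. Summing the omitted coefficients gives
$$\sup_v|g_T(v)-g(v)|\le C/(1+T).\tag{5}$$
For $T>0$ we also have $g_T(v)=\int g(v-s/T)\check\lambda(s)\,ds$, and $g$ is a triangle wave. Hence $|g_T|$, $|g_T'|$ and the variation of $g_T'$ over one period are all at most $C$.

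**Moment matching.** Let $d_k(f)$ be the uniform distance on $[-1,1]$ from a continuous function $f$ to the polynomials of degree at most $k$. We use two classical facts; see Lepski et al. (1999) and Cai and Low (2011).

- There are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with the same first $k$ moments and $\int f\,d(\nu_1-\nu_0)=2d_k(f)$.
- Bernstein's bound: $d_k(|\cdot|)\ge1/(Ck)$.

**Two priors.** All lower bounds use binary outcomes with $E(Y_1\mid X)=(1+\beta)/2$ and $E(Y_0\mid X)=(1-\beta)/2$. Then $\Gamma=\pm1$ has conditional mean $\beta(X)$, and $D$ is independent of $(X,\Gamma)$.

Write $\rho_\nu$ for the welfare curve when $\beta(X)$ has law $\nu$. By (1), $\|\rho_\nu-\rho_{\tilde\nu}\|$ is at most the $L^1$ distance between the two distribution functions. In the cell design, draw the $p$ effects independently from a law $\nu$ on $[-s,s]$. The empirical distribution function has variance at most $1/(4p)$ at each point, so $E\|\rho-\rho_\nu\|\le s/\sqrt p$.

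Suppose that two such priors give laws of the data at total variation distance $\mathrm{TV}$. By the triangle inequality, every estimator has worst-case risk at least
$$\tfrac12\|\rho_{\nu_1}-\rho_{\nu_0}\|\,(1-\mathrm{TV})-s/\sqrt p.\tag{6}$$
The same holds with the norm replaced by the absolute value at one budget.

### 8.2 Variance inequalities

**Lemma 1.** *Assume L and Poisson sampling. For each $x$, let $\psi_x$ be a combination of exponentials and polynomials. Suppose that $\psi_x=0$ outside a set on which $\ell$ is bounded, and that $\sup_x|\psi_x^{(j)}(\beta(x))|$ grows at most geometrically in $j$. Then $\int U_x[\psi_x]\,dF$ has mean $\int\psi_x(\beta(x))\,dF$ and variance at most*
$$\sum_{j\ge1}\frac1{j!\,n^j}\int\big|\psi_x^{(j)}(\beta(x))\big|^2\,\ell(x)^{j-1}\,dF(x).$$

**Proof.** Under Poisson sampling, $E\prod_{i\le\tilde n}(1+f(X_i,\Gamma_i))=\exp(nEf)$. Assumption L gives $E[K(x,X)\Gamma]=\beta(x)$. Put $Q(x,\tilde x):=E[K(x,X)K(\tilde x,X)\Gamma^2]$. Then $EG_x(z)=e^{z\beta(x)}$ and
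$$E\,G_x(z)G_{\tilde x}(\tilde z)=e^{z\beta(x)+\tilde z\beta(\tilde x)}\sum_{j\ge0}\frac{(z\tilde z)^jQ(x,\tilde x)^j}{j!\,n^j}.$$
The same product formula shows that $\sup_{|z|\le R}|G_x(z)|$ is square integrable for every $R$. So we may differentiate under the expectation. Writing $f_j(x):=\psi_x^{(j)}(\beta(x))$, we obtain the stated mean and
$$\operatorname{Cov}\big(U_x[\psi_x],U_{\tilde x}[\psi_{\tilde x}]\big)=\sum_{j\ge1}\frac{Q(x,\tilde x)^j}{j!\,n^j}f_j(x)\overline{f_j(\tilde x)}.$$

Since $|Q(x,\tilde x)|^2\le\ell(x)\ell(\tilde x)$, we may integrate term by term. For independent $(X_i,\Gamma_i)$,
$$\iint Q^jf_j\bar f_j\,dF\,dF=E\Big|\int f_j(x)\prod_{i\le j}K(x,X_i)\Gamma_i\,dF(x)\Big|^2 .$$
Bound each $\Gamma_i^2$ by one. The kernel $K$ is an orthogonal projection on $L^2(F)$, so taking the expectation over $X_1$ bounds the right side by
$$E\int|f_j(x)|^2\prod_{i=2}^jK(x,X_i)^2\,dF(x)=\int|f_j|^2\ell^{j-1}dF.\qquad∎$$

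In the next two lemmas, integrals are over $\mathcal X_0$. Let $R_k(x)$ be $|m(x)|$ plus the sum of the $k$ largest $|w_i(x)|$.

**Lemma 2.** *Assume S and $n\le N$, and let $\psi$ be smooth. Let $B_j(x)$ bound $|\psi^{(j)}|$ on $\mathbb R$. If $\psi$ is a polynomial of degree less than $k$, a bound on $[-R_k(x),R_k(x)]$ suffices. Put*
$$\Xi:=\sum_{j\ge0}\frac{(2p/n)^j}{j!}\int B_j^2\,dF.$$
*For $h\in\{1,\beta\}$, the estimator $\hat I_h(\psi)$ has mean $\int h\,\psi(m)\,dF$ and variance at most $(2\kappa/p+1/n)\,\Xi$.*

**Proof.** *Step 1: an orthogonal expansion.* Let $\chi_i:=S_i/q-1$ and $\Delta_i:=I-\tau_i^{-1}$. Then
$$I+(S_i/q)(\tau_i-I)=\tau_i(I+\chi_i\Delta_i).$$
The shifts commute, and their product is the shift by $m(x)$. Writing $\chi_A$ and $\Delta_A$ for products over $i\in A$, we get
$$V_x\psi=\sum_{A\subseteq\{1,\dots,N\}}\chi_A\,(\Delta_A\psi)(m(x)).$$
The $\chi_A$ are orthogonal, with $\chi_\emptyset=1$ and $E\chi_A^2\le q^{-|A|}$. This gives the mean.

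By the mean value theorem, $|\Delta_A\psi(m)|\le B_{|A|}\prod_{i\in A}|w_i|$. In the polynomial case only sets with $|A|<k$ contribute, so all arguments lie in $[-R_k,R_k]$. By S(ii),
$$\sum_{|A|=j}\prod_{i\in A}w_i^2\le\frac{(p/N)^j}{j!}.\tag{7}$$
Hence $\int E(V_x\psi)^2dF\le\Xi$.

*Step 2: averaging over $x$.* For $f\in L^2(F)$ we have
$$\sum_i\Big(\int w_if\,dF\Big)^2\le\frac\kappa N\int f^2dF,\qquad \sum_i\Big(\int w_i^2|f|\,dF\Big)^2\le\frac\kappa N\,\frac pN\int f^2dF.\tag{8}$$
The first inequality is the adjoint form of S(i). The second follows from Cauchy–Schwarz, the bound $\int w_i^2dF\le\kappa/N$, and S(ii).

Write a set of size $j$ as $A=A'\cup\{i\}$, which can be done in $j$ ways. Taylor's theorem gives
$$\Delta_A\psi(m)=w_iy_i\,\Delta_{A'}\psi'(m)+\text{rem},\qquad|\text{rem}|\le w_i^2B_{j+1}\prod_{l\in A'}|w_l|.$$
Apply (8) to the sum over $i$, and then (7) to the sum over $A'$. This yields
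$$q^{-j}\sum_{|A|=j}\Big(\int h\,\Delta_A\psi(m)\,dF\Big)^2\le\frac{2\kappa}p\,\frac{(p/n)^j}{j!}\int\Big(B_j^2+\frac pNB_{j+1}^2\Big)dF.$$
Sum over $j\ge1$, using $p/N\le p/n$ and $1+j\le2^j$. We obtain $\operatorname{Var}\int hV_x\psi\,dF\le2\kappa\Xi/p$.

*Step 3: the evaluation sample.* Given the $S_i$, the estimator $\hat I_\beta$ has mean $\int\beta V_x\psi\,dF$ and variance at most $n^{-1}\int(V_x\psi)^2dF$. By Step 1, this adds at most $\Xi/n$. ∎

**Lemma 3.** *Assume S and $n\le\min\{N,pL\}$. Let $1\le k\le1/(12r)$, $M\ge1$ and $T\le k/(e^2M)$, and suppose that $\int R_k^{2k}dF\le M^{2k}$. Let $f$ satisfy $|f^{(j)}|\le T^j$ for all $j\ge0$, and let $\psi$ be its Taylor polynomial of degree $k-1$ at zero. Then*
$$\int|\psi(m)-f(m)|\,dF\le e^{-k},\qquad(2\kappa/p+1/n)\,\Xi\le C_\kappa\,p^{-2/3}.$$
*If $y$ is random and the moment condition holds in expectation, both conclusions hold in expectation.*

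**Proof.** The first integral is at most $(TM)^k/k!\le(eTM/k)^k\le e^{-k}$.

For the second claim, take $B_j:=T^j\sum_{l<k}(TR_k)^l/l!$ for $j<k$, and $B_j:=0$ otherwise. Minkowski's inequality gives $\int B_j^2dF\le T^{2j}e^{2TM}\le T^{2j}e^k$. Since $k\le L$, we have $2T^2p/n\le ke^\Lambda$. Hence
$$\Xi\le e^k\sum_{j<k}\frac{(ke^\Lambda)^j}{j!}\le e^{3k\Lambda}\le e^{L/4}.$$
Finally, $k\ge1$ forces $\Lambda\le L/12$, so $1/n\le e^{L/12}/p$. The product is at most $C_\kappa e^{L/3}/p$. For random $y$, integrate over $y$ as well in each step. ∎

### 8.3 Proofs of theorems

**Theorem 1 (upper bound).** Passing to a fixed sample size adds at most $e^{-n/C}\le Cr$ to the risk, so we work with Poisson sampling. By (1), it suffices to bound $E\sup_{|\gamma|\le1}|\hat H(\gamma)-H(\gamma)|$. The term $\bar\Gamma$ contributes at most $n^{-1/2}$. By (2) and (5), the frequency cut-off contributes at most $C\int(1+T(x))^{-1}dF$.

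*Step 1: $n<pL$.* For $t\le T(x)$ and $|u|\le1$,
$$|\psi_{x,t}(u)-e^{\mathrm itu}|\le\frac{t^{k(x)+1}}{(k(x)+1)!}\le e^{-k(x)-1}.$$
The cut-off and Taylor errors together are therefore at most
$$C\int\frac{dF}{k(x)+1}\le\frac CL\int\Lambda(x)\,dF\le\frac CL\log\frac{2eLp}n\le Cr.$$
Here we used Jensen's inequality and $\int\bar\ell\,dF\le2p$.

For the variance, fix $x$ with $t\le T(x)$ and write $k=k(x)$. The $j$th derivative of $\psi_{x,t}$ is at most $t^je^t$ in modulus on $[-1,1]$, and it vanishes for $j>k$. Also $t^2\bar\ell/n\le ke^{\Lambda(x)}$ and $2t\le k$. The integrand in Lemma 1, summed over $j$, is thus at most
$$\frac{e^{2t}}{\bar\ell}\sum_{j\le k}\frac{(t^2\bar\ell/n)^j}{j!}\le\frac{e^{3k\Lambda(x)}}p\le\frac{e^{L/2}}p.$$
So each $\hat\varphi(t)$ has standard deviation at most $Cp^{-1/4}\le Cr$. Since $\sum_{t\in\mathcal T}t^{-2}<\infty$, the bound follows from (3).

*Step 2: $n\ge pL$, bias and nonlinear terms.* The cut-off error is at most $C\int\sqrt{\bar\ell/(nL)}\,dF\le Cr$.

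Let $\xi:=n^{-1}\sum_{i\le\tilde n}\phi(X_i)\Gamma_i-\theta$. Then $E\xi\xi'\preceq I/n$ and $U_x[u]-\beta(x)=\phi(x)'\xi$. Write
$$\hat\varphi(t)-E\hat\varphi(t)=\int\lambda\big(t/T(x)\big)\,\mathrm it\,e^{\mathrm it\beta(x)}\phi(x)'\xi\,dF+\mathrm{Rem}(t).$$
Apply Lemma 1 to $\psi_x(u):=\lambda(t/T(x))\{e^{\mathrm itu}-\mathrm it\,e^{\mathrm it\beta(x)}u\}$, whose first derivative vanishes at $\beta(x)$. Since $t^2\ell/n\le L/4$ wherever $\psi_x\ne0$,
$$E|\mathrm{Rem}(t)|^2\le t^4p\,e^{L/4}/n^2 .$$
At most $C\sqrt{nL/p}$ frequencies are used. The remainders therefore contribute at most $C\sqrt{L/n}\,e^{L/8}\le Cr$ to (3).

*Step 3: $n\ge pL$, linear term.* The linear parts add up to
$$Z(\gamma):=\int f_\gamma\,\phi'\xi\,dF,\qquad f_\gamma(x):=g_{T(x)}'(\beta(x)-\gamma).$$
The functions $g_T'$ are uniformly bounded and of uniformly bounded variation. Hence $\sum_l\int(f_{\gamma_{l+1}}-f_{\gamma_l})^2dF\le C$ for every increasing sequence $(\gamma_l)$ in $[-1,1]$. A maximal $L^{-1/2}$-separated subset of $\{f_\gamma\}$ in $L^2(F)$ thus has at most $CL$ elements.

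Each of these elements has $EZ(\gamma)^2\le C/n$. Moving to the nearest one changes $Z$ by at most $L^{-1/2}|\xi|$. Therefore
$$E\sup_\gamma|Z(\gamma)|\le C\sqrt{L/n}+\sqrt{p/(nL)}\le Cr.\qquad∎$$

**Theorem 1 (lower bound).** Use the cell design. Put $s:=\min\{1,\sqrt{pL/n}\}$ and $k:=\lceil30L/\Lambda\rceil$. Since $\Lambda\le2L$, we have $k\le32L/\Lambda$ and $s/k\ge r/32$.

Take moment-matching measures for $|u|$, symmetrize them, and rescale them to $[-s,s]$. A symmetric law has $\rho_\nu(1/2)=\frac12\int|u|\,d\nu$. Hence
$$\rho_{\nu_1}(1/2)-\rho_{\nu_0}(1/2)\ge s/(Ck).$$

First let the sample size be Poisson with mean $2n$, so that cells are independent. In a cell with effect $u$, let $N_\pm$ count the observations with $\Gamma=\pm1$. The likelihood ratio against effect zero is $\mathcal L_u=(1+u)^{N_+}(1-u)^{N_-}$, and $E_0\mathcal L_u\mathcal L_v=e^{2nuv/p}$. Put $\mu:=2ns^2/p=2Le^{1-\Lambda}$. The squared total variation distance between the two mixtures in one cell is at most
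$$\frac14\sum_{j>k}\frac{(2n/p)^j}{j!}\Big(\int u^j\,d(\nu_1-\nu_0)\Big)^2\le\sum_{j>k}\Big(\frac{e\mu}k\Big)^j\le e^{-15L},$$
because $e\mu/k\le(2e^2/30)\Lambda e^{-\Lambda}\le\frac12e^{-\Lambda/2}$.

Over all cells, the distance is at most $pe^{-7.5L}\le e^{-7}$. The Poisson sample has at least $n$ observations with probability at least $1/2$. So the distance at sample size $n$ is at most $2e^{-7}$.

As $k\le32L$, inequality (6) gives risk at least $r/C$ once $p$ exceeds a universal constant. For smaller $p$ we have $r\le Cn^{-1/2}$. The usual two-point bound for the constant effects $0$ and $1/(2\sqrt n)$ then completes the proof. ∎

**Theorem 2.** *Upper bound.* Fix $b>1$. The set $\{\ell>bp\}$ has mass at most $1/b$. Let $Q_\gamma$ be the best approximation of degree $k$ to $(u-\gamma)_+$, and use
$$\hat H(\gamma):=\int_{\ell\le bp}U_x[Q_\gamma]\,dF.$$
Its bias is at most $\mathcal E_k+2/b$. The polynomials $Q_\gamma$ are uniformly bounded on $[-1,1]$, so their coefficients are bounded uniformly in $\gamma$.

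By Lemma 1, each $\int_{\ell\le bp}U_x[u^l]\,dF$ with $l\le k$ has variance of order at most $\sum_{j=1}^k(bp)^{j-1}/n^j$. This tends to zero under the stated conditions. Hence $\limsup\mathcal R\le\mathcal E_k+2/b$. Now let $b\to\infty$.

*Lower bound.* Take moment-matching measures for $(u-\gamma)_+$ at the maximizing $\gamma$. By (1), $\|\rho_{\nu_1}-\rho_{\nu_0}\|\ge2\mathcal E_k$.

In the cell design, the probability that some cell has more than $k$ observations is at most $n^{k+1}/p^k\to0$. Otherwise, the conditional law of the outcomes given the cells depends only on the first $k$ moments of the prior. So $\mathrm{TV}\to0$, and (6) gives $\liminf\mathcal R\ge\mathcal E_k$. ∎

**Theorem 3(i).** Let $\epsilon:=\max\{r,\sqrt{p/N}\}$. We may assume that $\epsilon\le1/24$, since otherwise the zero estimator suffices.

Condition on the covariates, and let $\Pi$ be the $N\times N$ projection matrix onto the span of the features. Apply Section 3 to the uniform distribution on the $N$ households, with $y_i=\Gamma_i$ and with $w(j)$ the $j$th row of $\Pi$. Then S(i) holds with $\kappa=1$, and $|w(j)|^2=\Pi_{jj}$ has average at most $p/N$.

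Put $\tilde p:=p/\epsilon$ and $\mathcal X_0:=\{j:N\Pi_{jj}\le\tilde p\}$. Then $\eta\le\epsilon$, and $|w|^2\le\epsilon$ on $\mathcal X_0$. We have $\epsilon\ge1/L$, and $n\le p$ gives $\Lambda\ge\log(eL)$. It follows that
$$r(n,\tilde p)\le\frac{\Lambda+\log(2L)}L\le2\epsilon .$$

By Assumption L, $m(j)-\beta(X_j)=\sum_i\Pi_{ji}\{\Gamma_i-\beta(X_i)\}$. By Hoeffding's lemma, this is sub-Gaussian with variance proxy $\Pi_{jj}$. Take $k:=\lfloor1/(24\epsilon)\rfloor$. Since $R_k\le|m|+\sqrt k\,|w|$, the moment condition of Lemma 3 holds in expectation with a universal $M$.

Let $T:=k/(e^2M)$. In (3), use $\bar\Gamma:=n^{-1}\sum_iS_i\Gamma_i$ and $\hat\varphi(t):=\lambda(t/T)\hat I_1(\psi_t)$, where $\psi_t$ is the Taylor polynomial of degree $k-1$ of $e^{\mathrm itu}$. Apply Lemmas 2 and 3, with $\tilde p$ in place of $p$, to the real and imaginary parts. In expected supremum norm, $\hat H(\gamma)$ is within $C(e^{-k}+p^{-1/3}+n^{-1/2})\le C\epsilon$ of
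$$\tfrac12\big(E\beta(X)-\gamma+1\big)+\frac1N\sum_{j\in\mathcal X_0}g_T(m(j)-\gamma).$$

Four replacements turn this into $H(\gamma)$.

- Replacing $m(j)$ by $\beta(X_j)$ costs $C\sqrt{p/N}$, because $g_T$ is Lipschitz.
- Restoring the omitted households costs $C\eta$.
- Replacing $g_T$ by $g$ costs $C/(1+T)$, by (5).
- Replacing the empirical distribution of $\beta(X_j)$ by its population distribution costs $CN^{-1/2}$, as in Section 8.1.

Each cost is at most $C\epsilon$, and (1) finishes the proof. ∎

**Theorem 3(ii).** Draw $v$ uniformly from the unit sphere. Given $v$, let $X=G+a\sigma v$, where $G\sim N(0,I-vv')$, $\sigma$ is an independent random sign and $a>0$.

Under the first hypothesis, $\beta=0$ and $\rho(1/2)=0$. Under the second, $\beta(X)=v'X/a=\sigma$ and $\rho(1/2)=1/2$. Under both, the $\Gamma_i$ are independent fair signs.

Condition on all the $\sigma_i$ and $\Gamma_i$, and average over $v$. The law of $(X_1,\dots,X_N)$ is orthogonally invariant. It is therefore obtained from the law of the Gram matrix by a fixed Markov kernel.

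The Gram matrix is a Wishart matrix with $p-1$ degrees of freedom, shifted by $a^2(\sigma_i\sigma_j)_{i,j}$. For $N\le p-1$ the Wishart law has a density, so the effect of the shift vanishes in total variation as $a\to0$. The two laws of the data thus have the same limit. The worst-case error is at least half the difference between the two values of $\rho(1/2)$. ∎

**Theorem 4 (upper bound).** If $k=0$ or $T<1$, then $\varepsilon\ge1/C_\kappa$ and the claim follows from $|W|\le1$. Otherwise $1\le T\le L$ and $1/T\le C_\kappa\varepsilon$. For $h\in\{1,\beta\}$, put $\Phi_h(\gamma):=\int h\,1\{m>\gamma\}\,dF$.

*Step 1: smoothing.* The function $\Psi$ and all its derivatives are bounded by one constant, because $\lambda$ is supported in $[-1,1]$. Also $|\Psi(v)-1\{v>0\}|\le C(1+|v|)^{-2}$. Summing over intervals of length $1/T$ gives
$$\Big|\int_{\mathcal X_0}h\,\Psi\big(T(m-\gamma)\big)\,dF-\Phi_h(\gamma)\Big|\le\eta+C\omega(1/T).$$

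*Step 2: estimation.* In case (a), take $B_j=CT^j$. Then $\Xi\le Ce^{2T^2p/n}=Ce^{L/4}$, and $T\ge1$ gives $1/n\le L/p$. By Lemma 2, the variance of $\hat I_h(\psi_\gamma)$ is at most $C_\kappa p^{-2/3}$.

In case (b), $R_k\le2\kappa$. In case (c), $R_k\le|m|+\sqrt{\kappa k}$ and $\int_{\mathcal X_0}m^{2k}dF\le\kappa^{k+1}k!$. In both cases the moment condition of Lemma 3 holds with the stated $M$. That lemma gives the same variance bound, and an additional bias of at most $Ce^{-k}\le C/T$.

Let $\mathcal D$ be the maximum of $|\hat I_h(\psi_\gamma)-\Phi_h(\gamma)|$ over both $h$ and all grid points $\gamma$. The grid has at most $3T^2$ points, and $Tp^{-1/3}\le C/T$. Hence
$$E\mathcal D\le C_\kappa\{1/T+\omega(1/T)+\eta\}.$$

*Step 3: meeting the budget.* By S(i), $\int_{\mathcal X_0}m^2dF\le\kappa$, so $F\{|m|\ge T/2\}\le\eta+4\kappa/T^2$. The grid spans $[-T/2,T/2]$, and $\Phi_1$ changes by at most $\omega(1/T)$ between neighbouring points. So for every $c$, some grid point satisfies
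$$|\Phi_1(\gamma)-c|\le\zeta:=\omega(1/T)+\eta+4\kappa/T^2 .$$
It follows that $|\Phi_1(\hat\gamma_c)-c|\le\zeta+2\mathcal D$.

The rules $\pi_c$ and $1\{m>\hat\gamma_c\}$ are pointwise ordered, and $|\beta|\le1$. Their welfare therefore differs by at most the difference in their budgets. Thus $\|\hat W-W\|\le\zeta+3\mathcal D$. Finally $\omega(1/T)\le C_\kappa\omega(\varepsilon)$, by covering an interval with shorter ones. This proves (4). ∎

**Theorem 4 (lower bound).** *Step 1: the smoother.* Let $F$ be uniform on the pairs $(j,a)$ with $j\le\lfloor p/2\rfloor$ and $a\in\{0,1\}$. Put equally many trial households at each pair, and take $y_i=\Gamma_i$. Let the score at both $(j,0)$ and $(j,1)$ be the average of $y_i$ at $(j,0)$. Then S and (b) hold with $\kappa=2$ and $\eta=0$.

*Step 2: the priors.* Let $k:=\lceil30L/\Lambda\rceil$, and define $\sigma(\cos\vartheta):=\operatorname{sign}\sin((k+2)\vartheta)$ for $0<\vartheta<\pi$. This function is orthogonal on $[-1,1]$ to every polynomial $Q$ of degree at most $k$. Indeed, $Q(\cos\vartheta)\sin\vartheta$ is a sine polynomial of degree at most $k+1$, while the sine series of $\sigma(\cos\vartheta)$ starts at frequency $k+2$.

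Draw the $u_j$ independently and uniformly from $[-1,1]$. Set $\beta(j,0)=u_j$ and $\beta(j,1)=\pm\sigma(u_j)$, with one sign for each prior. Generate all outcomes independently given $\beta$.

*Step 3: the pilot cannot tell the priors apart.* Since $\sigma^2=1$ almost everywhere, orthogonality implies that the two conditional laws of the pilot outcomes agree unless some $(j,0)$ has more than $k$ pilot observations.

Each such count is a sum of independent indicators, with mean at most $\mu:=3n/p=3Le^{1-\Lambda}$. Since $e\mu/k\le e^{-\Lambda/2}$, the total variation distance is at most $p(e\mu/k)^{k+1}\le pe^{-15L}$.

*Step 4: the welfare curves differ.* As $N\to\infty$, the scores converge in probability to the $u_j$, and their ranks agree with probability tending to one. Take $N$ large and apply the maximal inequality for empirical processes indexed by half-lines. With probability at least $0.9$ under either prior,
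$$\omega(r)\le r+Cp^{-1/2},\qquad\|W-W_\pm\|\le Cp^{-1/2},$$
where
$$W_\pm(c):=\frac14\int_{1-2c}^1\{u\pm\sigma(u)\}\,du.$$
The function $\sigma$ is constant on some interval of length at least $2/(k+2)$. Hence $\|W_+-W_-\|\ge1/(2k+4)\ge r/C$.

By Step 3, under one of the priors any forecast is at least half this distance from the corresponding $W_\pm$ with probability at least $0.49$. For large $p$, the term $Cp^{-1/2}$ is negligible compared with $r\ge1/L$. So with probability at least $0.39$, both $\omega(r)\le2r$ and $\|\hat W-W\|\ge r/C$. The same then holds conditionally on some fixed $(y,\beta)$, which proves the claim. ∎
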